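\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Normalized Gradient Descent Is Exactly Optimal\\
Below Nearly Quadratic Memory, Classical or Quantum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized gradient descent (NGD) has been proposed as an optimizer for variational quantum algorithms because it ignores the size of the gradient. On strictly-locally-quasi-convex objectives it needs at most $1/r^2$ iterations, where $r$ is the relative accuracy. The historical NGD of Suzuki et al.\ reuses past gradients in order to lower this number. Here we determine how much any use of the past can help, when the objective may change between iterations but keeps its minimizer. In dimension $d$, every optimizer that stores fewer than about $d^2/(\log^4(1/r)\log d)$ bits or qubits needs $(1-o(1))/r^2$ iterations. Thus NGD is optimal, including the leading constant, until the memory is within polylogarithmic factors of that of cutting-plane methods. The same bound holds for the convex feasibility problem, for which the published lower bounds apply to classical memory and lose the exponent $2$ once the memory is polynomially larger than $d$. For deterministic gradient methods that do not repeat a query, the bound is attained on one fixed smooth function. The proof reuses the same few subspaces throughout a binary tree, and controls quantum memory by counting representations of the orthogonal group.
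\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) tunes the parameters of a quantum circuit with the help of an optimizer \cite{cerezo}. Its gradients can be extremely small \cite{mcclean}, which makes it natural to use only their directions. The resulting method is the normalized gradient descent (NGD). Hazan, Levy and Shalev-Shwartz \cite{hazan} proved that NGD minimizes any strictly-locally-quasi-convex (SLQC) function in at most $1/r^2$ iterations. Here the initial distance to the minimizer is at most one, and $r$ is the accuracy measured in parameter space. Suzuki, Yano, Raymond and Yamamoto \cite{suzuki} applied NGD to VQAs and introduced the \emph{historical NGD}, which combines $m$ past normalized gradients with learning rates found by a quadratic program. Their two-step guarantee improves on NGD whenever consecutive gradients are not orthogonal.

This raises the question of how much history is needed for a gain in the worst case. If the dimension $d$ exceeds $1/r^2$, all gradients can be orthogonal and no method improves on NGD \cite{nemirovski,drori}; quantum queries do not change the order of this bound \cite{garg}. The interesting case is $d\ll1/r^2$, where the gradients must be heavily linearly dependent. Cutting-plane methods exploit this dependence and finish in $O(d\log(1/r))$ iterations, using $O(d^2\log(1/r))$ bits \cite{vaidya,bzj}. One would expect a shorter history to give at least part of this gain. A quantum computer offers a further possibility. A normalized gradient is the amplitude vector of a state on $\lceil\log_2d\rceil$ qubits, and the quadratic program of \cite{suzuki} involves only inner products, so a small quantum memory might stand in for a long history.

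Tradeoffs between memory and queries were posed as an open problem in \cite{woodworth}. For convex minimization, the lower bounds of \cite{marsden,chenpeng,menart} are superlinear in $d$ but at most quadratic. The closest work to ours is that of Blanchard \cite{blanchard} on the feasibility problem with an iteration-dependent separation oracle. For $e^{-d^{o(1)}}\le r\le d^{-1/2}$ and $d^{1+\delta}$ bits of memory, he proved that randomized algorithms need
\[
d^{-2\delta}\,r^{-2(1-4\delta)+o(1)}
\]
queries when $\delta\le1/4$. For deterministic algorithms and $\delta\le 1$ he obtained an exponent of about $2(1-\delta)/(1+\delta)$. Both exponents fall below $2$ as soon as $\delta>0$. Yu and Blanchard \cite{yu} treat the regime of very high accuracy. All these results concern classical memory. The recent quantum lower bounds \cite{childs,augustino} place no limit on memory and are nearly linear in $d$.

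Here we show that there is no gradual tradeoff. For objectives that may change between iterations, an optimizer with
\[
M\le c\,\frac{\eta^2d^2}{\log^4(1/r)\,\log d}
\]
bits or qubits needs $(1-\eta)/r^2$ iterations, where $c$ is an absolute constant and the right-hand side is at least $d$. This holds even if the objectives are convex and each is revealed in full after its iteration. For example, $d^{1.99}$ qubits do not save one percent of the iterations of NGD, when $d$ is large and $r$ is polynomially small.

The proof has two parts. The first is a construction that imitates $1/r^2$ orthogonal gradients in dimension $d$. It takes from \cite{blanchard} the idea of hidden subspaces that are sampled on different time scales. We combine them by orthogonal splittings, as in L\'evy's midpoint construction of Brownian motion, so that no constant is lost between scales. The second part shows that a quantum state prepared from a random rotation says little about the image of a fresh vector. It removes the state by taking high moments, a method that comes from \cite{marriott,liu}, and bounds the moments through representation theory. Harmonic analysis was used for a related question on random subspaces in \cite{klartag}, and a notion of Fourier rank appears in \cite{augustino}.

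The rest of the paper has four sections. Section~\ref{sec:pre} fixes the model and lists the facts we cite. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:app} applies it to historical NGD, to the feasibility problem and to a fixed objective. Section~\ref{sec:con} concludes and states what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\mathbb B(\x,r)$ for a closed Euclidean ball and $P_V$ for the orthogonal projection onto a subspace $V$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Normalized Gradient Descent}

Fix $\epsilon,\kappa>0$ and put $r=\epsilon/\kappa$.

\begin{definition}[\cite{hazan}]
A differentiable $f:\R^d\to\R$ is $(\epsilon,\kappa,\x^*)$-SLQC at $\x$ if either $f(\x)-f(\x^*)\le\epsilon$, or $\nabla f(\x)\neq0$ and $\ip{\nabla f(\x)}{\y-\x}\le0$ for all $\y\in\mathbb B(\x^*,r)$.
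\end{definition}

An \emph{SLQC sequence} consists of functions $f_1,f_2,\dots$ that are $(\epsilon,\kappa,\x^*)$-SLQC everywhere, with one common minimizer $\x^*\in\mathbb B(0,1)$. Iteration $t$ \emph{fails} if its point $\x_t$ satisfies $f_t(\x_t)-f_t(\x^*)>\epsilon$. A new function at each iteration also appears in the stochastic NGD of \cite{hazan}. In a VQA, noise can deform the objective without moving its minimizer \cite{sharma}.

NGD starts at $\x_1=0$ and sets $\x_{t+1}=\x_t-r\hat g_t$, where $\hat g_t=\nabla f_t(\x_t)/\|\nabla f_t(\x_t)\|$. If iteration $t$ fails, then
\begin{equation}\label{eq:cut}
\ip{\hat g_t}{\x_t-\x^*}\ge r,
\end{equation}
and hence $\|\x_{t+1}-\x^*\|^2\le\|\x_t-\x^*\|^2-r^2$. So at most $1/r^2$ iterations fail before the first success. Rounding each iterate with error at most $\eta r^2/6$, where $0<\eta<1$, raises this bound to $(1+\eta)/r^2$ and requires $O(d\log(d/\eta r))$ bits.

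The historical NGD with $m$ gradients, called NGD$m$ in \cite{suzuki}, uses the update
\[
\x_{t+m}=\x_t+\sum_{i=1}^m\eta_i\,\hat g_{t+i-1},
\]
where the $\eta_i$ are computed from the Gram matrix of these gradients. Its analysis uses only \eqref{eq:cut}, so it applies to SLQC sequences as well.

\subsection{Optimizers with Bounded Memory}

\begin{definition}
An \emph{$M$-qubit optimizer} keeps $M$ qubits between iterations, starting from a fixed state. In iteration $t$ it first performs a measurement, whose outcome is $\x_t\in\R^d$. It then receives a complete description of $f_t$ and applies any quantum operation to all that it holds, ending with $M$ qubits again.
\end{definition}

All operations may depend on $t$ and are assumed measurable. Time and workspace within an iteration are unlimited. The model therefore allows exact values, gradients and Hessians of $f_t$ at any number of points, as well as queries in superposition. It includes randomized classical algorithms with $M$ bits. A read-only random string can be added for free, since we may condition on it.

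We use only two properties. First, $\x_t$ is the outcome of a positive operator-valued measure $\Pi_t$ on the memory, and $\Pi_t$ does not depend on the functions. Second, after averaging over outcomes, iteration $t$ acts on the memory as a quantum channel determined by $t$ and $f_t$.

\subsection{Facts on the Sphere and the Orthogonal Group}

Let $k\ge3$. We use the following classical results, together with Schur's lemma and the Schur orthogonality relations.

\begin{enumerate}
\item[(F1)] If $v$ is a uniform unit vector in $\R^k$, $\|y\|=1$ and $0\le\theta<1$, then $\Pr[\ip{v}{y}>\theta]\le e^{-k\theta^2/2}$ \cite{ball}.
\item[(F2)] Let $O(k)$ act on the complex polynomials of degree at most $N$ in $\ell$ vectors of $\R^k$. The irreducible representations that occur are labelled by distinct partitions of size at most $N$ with at most $\ell$ parts \cite{kv,gw}. The same holds for $O(k-1)$.
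\item[(F3)] The restriction of an irreducible representation of $O(k)$ to $O(k-1)$ is multiplicity free \cite{gw,sunzhu}.
\end{enumerate}

Let $\Lambda$ be the set of representations of $O(k)$ in (F2), and put $n=(N+1)^\ell$. Then $|\Lambda|\le n$. A polynomial in $\ell$ vectors of $\R^{k-1}\oplus\R$ is a combination of polynomials in $\ell$ vectors of $\R^{k-1}$, with invariant coefficients. By (F2) and (F3), each member of $\Lambda$ therefore splits into at most $n$ inequivalent irreducible representations of $O(k-1)$.

Let $\mathcal S_{\ell,N}$ be the finite-dimensional space of functions on $O(k)$ spanned by the matrix coefficients of $\Lambda$. It contains every function
\begin{equation}\label{eq:poly}
R\mapsto p(Ru_1,\dots,Ru_\ell),\qquad \deg p\le N,
\end{equation}
with $u_1,\dots,u_\ell$ fixed, because this is a matrix coefficient of the self-dual representation in (F2).

\section{Lower Bound for Historical Optimizers}\label{sec:lower}

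We first construct the objectives. We then bound the advantage that memory gives across one splitting, and finally multiply these bounds along a path of the tree.

\subsection{The Hard Objectives}

Fix an integer $T\ge2$ and $0<\eta<1$, and put
\[
L=\lceil\log_2T\rceil,\quad
k=\Big\lfloor\frac d{L+1}\Big\rfloor,\quad
q=\Big\lceil\frac{128kL^2}{\eta^2}\Big\rceil .
\]
We assume $k\ge3$. To \emph{blur} a unit vector $w$ in a $k$-dimensional space $V$ means to replace it by a random unit vector $\tilde w\in V$ with density proportional to $(1+\ip{w}{\tilde w})^q$. The normalizing constant does not depend on $w$. Consequently:
\begin{enumerate}
\item[(B1)] If $w$ is uniform, so is $\tilde w$.
\item[(B2)] For bounded $F$, the mean of $F(\tilde w)$ is a polynomial of degree at most $q$ in $w$.
\end{enumerate}

Take a binary tree whose root has size $T$. A node of size $s\ge2$ has a first child of size $s_1=\lceil s/2\rceil$ and a second child of size $s_2=\lfloor s/2\rfloor$. The depth is $L$, and the $T$ leaves, read from left to right, are the iterations.

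Choose mutually orthogonal $k$-dimensional subspaces $E_0,\dots,E_L$ of $\R^d$ uniformly at random. Let $\x^*$ be a uniform unit vector in $E_0$. Each node at depth $j$ receives a $k$-dimensional subspace $V\subset E_0\oplus\dots\oplus E_j$ and a unit vector $v\in V$, which we call its \emph{pointer}. The root receives $(E_0,\x^*)$.

Suppose that a node of size $s\ge2$ at depth $j-1$ has received $(V,v)$. Draw a fresh uniform linear isometry $\phi:V\to E_j$, and define maps on $V$ by
\begin{equation}\label{eq:split}
\begin{split}
J_1&=\sqrt{s_1/s}\;I+\sqrt{s_2/s}\;\phi,\\
J_2&=\sqrt{s_2/s}\;I-\sqrt{s_1/s}\;\phi .
\end{split}
\end{equation}
Since $V\perp E_j$, these are isometries with orthogonal ranges. Child $i$ receives the subspace $J_iV$ and, as its pointer, an independent blur of $J_iv$.

If leaf $t$ receives $(V_t,v_t)$, we put
\begin{equation}\label{eq:ft}
\begin{split}
C_t&=\Big\{\x:\ \Big\|P_{V_t}\x-\frac{v_t}{\sqrt T}\Big\|\le\frac{\eta}{2\sqrt T}\Big\},\\
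f_t(\x)&=\epsilon\,\dist(\x,C_t)^2/r^2 .
\end{split}
\end{equation}
The function $f_t$ is convex and continuously differentiable, and it depends on the random choices only through $(V_t,v_t)$.

All nodes at one depth use the same space $E_j$. An optimizer that could store $E_j$ would compute the second child's pointer, up to blurring, from that of the first child. We will see that an optimizer with far fewer than $k^2$ qubits cannot.

\begin{lemma}\label{lem:valid}
With probability at least $1-2T4^{-k}$, we have $\x^*\in C_t$ for all $t$. In that case $f_1,\dots,f_T$ is an SLQC sequence.
\end{lemma}

\begin{proof}
Let $u$ be the pointer that a node would have if nothing were blurred. We claim that $P_V\x^*=\sqrt{s/T}\,u$ at every node of size $s$. This is clear at the root. Since $\x^*\perp E_j$ for $j\ge1$, Eq.~\eqref{eq:split} gives $J_i^{\mathsf T}\x^*=\sqrt{s_i/s}\,P_V\x^*$. Hence
\[
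P_{J_iV}\x^*=J_iJ_i^{\mathsf T}\x^*=\sqrt{s_i/T}\,J_iu,
\]
which proves the claim by induction.

For one blur, $\|w-\tilde w\|^2/4=(1-\ip w{\tilde w})/2$ has the beta distribution with parameters $\frac{k-1}2$ and $\frac{k-1}2+q$. Its $k$th moment is
\[
\prod_{i=0}^{k-1}\frac{(k-1)/2+i}{k-1+q+i}\le\Big(\frac{2k}{q}\Big)^k .
\]
By Markov's inequality, $\|w-\tilde w\|^2\le32k/q\le(\eta/2L)^2$ except with probability $4^{-k}$. There are fewer than $2T$ blurs. If all of them obey this bound, then $\|v_t-u\|\le\eta/2$ at every leaf, because the $J_i$ are isometries. The claim now gives $\x^*\in C_t$.

In that case $f_t(\x^*)=0$ and $f_t\le\epsilon$ on $\mathbb B(\x^*,r)$. If $f_t(\x)>\epsilon$ and $\y\in\mathbb B(\x^*,r)$, convexity gives $\ip{\nabla f_t(\x)}{\y-\x}\le f_t(\y)-f_t(\x)<0$.
\end{proof}

\subsection{One-Step Prediction}

In this subsection $R$ is uniform on $O(k)$, and $u,w$ are uniform unit vectors in $\R^k$. Let $h(u,w)$ be a bounded measurable function whose values are positive semidefinite $D\times D$ matrices, and suppose that
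\begin{equation}\label{eq:norm}
\E_w\,h(u,w)\preceq I\quad\text{for every }u.
\end{equation}
Define
\[
\Phi(R)=\E_u\,h(u,Ru).
\]
One may think of $h(u,w)$ as scoring a prediction of $w$ made from $u$ and a $D$-dimensional quantum state. By \eqref{eq:norm}, the mean score is at most one if $w$ is unrelated to the state and to $u$. If instead $w=Ru$, and the state is prepared with full knowledge of $R$ but none of $u$, then the best mean score is $\|\Phi(R)\|$.

\begin{lemma}\label{lem:form}
If all coordinates of $\psi:O(k)\to\C^D$ lie in $\mathcal S_{\ell,N}$, then, with $n=(N+1)^\ell$,
\[
\E_R\,\psi(R)^*\Phi(R)\psi(R)\le n^2\,\E_R\|\psi(R)\|^2 .
\]
\end{lemma}

\begin{proof}
For $\lambda\in\Lambda$, let $\pi_\lambda$ be the corresponding unitary representation and $d_\lambda$ its dimension. For $\xi\in\C^D$ we can write
\[
\xi^*\psi(R)=\sum_{\lambda\in\Lambda}\tr\big(\pi_\lambda(R)X_\lambda(\xi)\big),
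\]
where the matrices $X_\lambda(\xi)$ are conjugate-linear in $\xi$. If $e_1,\dots,e_D$ is the standard basis, Schur orthogonality gives
\begin{equation}\label{eq:parseval}
\E_R\|\psi(R)\|^2=\sum_{i}\sum_\lambda\frac{\|X_\lambda(e_i)\|_F^2}{d_\lambda}.
\end{equation}

Let $G_u\cong O(k-1)$ be the stabilizer of $u$. Under $G_u$, the space of $\pi_\lambda$ splits into at most $n$ inequivalent irreducible pieces. Let $Q_{\lambda\mu}(u)$ be the projection onto piece $\mu$ and $d_\mu$ its rank. We label the pieces so that $Q_{\lambda\mu}(Ou)=\pi_\lambda(O)Q_{\lambda\mu}(u)\pi_\lambda(O)^*$ for $O\in O(k)$. Schur's lemma then gives
\begin{equation}\label{eq:avg}
\E_u\,Q_{\lambda\mu}(u)=(d_\mu/d_\lambda)\,I .
\end{equation}

Fix $u$, $w$ and an $R_0$ with $R_0u=w$. Conditioned on $Ru=w$, the matrix $R$ is distributed as $R_0S$ with $S$ uniform on $G_u$. Abbreviate $X=X_\lambda(\xi)$ and $Q_\mu=Q_{\lambda\mu}(u)$. Since $\pi_\lambda(S)$ is block diagonal,
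\[
\tr\big(\pi_\lambda(R_0S)X\big)
=\sum_\mu\tr\big(\pi_\lambda(S)\,Q_\mu X\pi_\lambda(R_0)Q_\mu\big).
\]
Schur orthogonality on $G_u$ yields
\begin{align*}
\E_S\big|\tr\big(\pi_\lambda(R_0S)X\big)\big|^2
&=\sum_\mu\frac{\|Q_\mu X\pi_\lambda(R_0)Q_\mu\|_F^2}{d_\mu}\\
&\le\sum_\mu\frac{\|Q_\mu X\|_F^2}{d_\mu}.
\end{align*}
The last expression does not involve $w$. Define a positive semidefinite matrix $\tau_u$ by
\[
\xi^*\tau_u\xi=n\sum_{\lambda,\mu}\frac{\|Q_{\lambda\mu}(u)X_\lambda(\xi)\|_F^2}{d_\mu}.
\]
The Cauchy--Schwarz inequality over $\lambda\in\Lambda$ shows that
\[
\E\big[\psi(R)\psi(R)^*\mid Ru=w\big]\preceq\tau_u\quad\text{for every }w .
\]
For fixed $u$, the vector $Ru$ is uniform. Using $h\succeq0$ and then \eqref{eq:norm}, we obtain
\[
\E_R\,\psi^*\Phi\psi\le\E_u\E_w\tr\big(h(u,w)\tau_u\big)\le\E_u\tr\tau_u .
\]
Finally, by \eqref{eq:avg},
\[
\E_u\tr\tau_u=n\sum_i\sum_{\lambda}\sum_\mu\frac{\|X_\lambda(e_i)\|_F^2}{d_\lambda}.
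\]
The innermost sum has at most $n$ equal terms, so \eqref{eq:parseval} completes the proof.
\end{proof}

\begin{lemma}\label{lem:one}
Suppose also that $h(u,w)$ is a polynomial of degree at most $q$ in $w$. Then, for every integer $\ell\ge1$,
\[
\E_R\|\Phi(R)\|\le D^{1/(2\ell)}\,(\ell q+1)^{2\ell}.
\]
\end{lemma}

\begin{proof}
Put $N=\ell q$, $n=(N+1)^\ell$ and $\mathcal K=\mathcal S_{\ell,N}\otimes\C^D$. Let $A$ be the operator on $\mathcal K$ that multiplies by $\Phi$ and then projects orthogonally, in $L^2$, onto $\mathcal K$. It is positive semidefinite, and $\|A\|\le n^2$ by Lemma~\ref{lem:form}.

Regard a unit vector $e\in\C^D$ as a constant function. For $i\le\ell$,
\[
\Phi(R)^ie=\E_{u_1,\dots,u_i}\,h(u_1,Ru_1)\cdots h(u_i,Ru_i)\,e .
\]
Each coordinate is an average of functions of the form \eqref{eq:poly}, so $\Phi^ie\in\mathcal K$. Hence $\Phi^\ell e=A^\ell e$, and $\E_R\|\Phi(R)^\ell e\|^2\le n^{4\ell}$. Summing over a basis gives $\E_R\tr\Phi(R)^{2\ell}\le Dn^{4\ell}$. By Jensen's inequality,
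\[
\E_R\|\Phi(R)\|\le\big(\E_R\tr\Phi(R)^{2\ell}\big)^{1/(2\ell)}\le D^{1/(2\ell)}n^2 .\qedhere
\]
\end{proof}

\subsection{Multi-Step Prediction}

The bound of Lemma~\ref{lem:one} is linear in $h$. This allows us to apply it once per level of the tree.

\begin{lemma}\label{lem:multi}
Run an $M$-qubit optimizer on the functions \eqref{eq:ft}. For every $t\le T$, $0\le\theta<1$ and integer $\ell\ge1$,
\[
\Pr\big[\ip{\x_t}{v_t}>\theta\|P_{V_t}\x_t\|\big]\le\Gamma^L e^{-k\theta^2/2},
\]
where $\Gamma=2^{M/(2\ell)}(\ell q+1)^{2\ell}$.
\end{lemma}

\begin{proof}
Call the event in the statement a \emph{hit}. Let $\nu_0,\dots,\nu_p$ be the path from the root to leaf $t$, so that $p\le L$. Write $\mathcal E_j=(E_{j+1},\dots,E_L)$.

The subtree of $\nu_j$ is generated from $\mathcal E_j$, the pair $(V,v)$ at $\nu_j$, and fresh randomness. Suppose that we start the optimizer at the first leaf of this subtree with memory state $\rho$. The probability of a hit is linear in $\rho$, so it equals $\tr(\rho H_j)$ for a matrix
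\[
0\preceq H_j(\mathcal E_j,V,v)\preceq I
\]
of size $D=2^M$. Let $\bar H_j(\mathcal E_j,V)$ be its average over a uniform unit vector $v\in V$. Put
\[
b_j=\E\,\|\bar H_j(\mathcal E_j,V)\|,
\]
where $V$ is the random subspace of $\nu_j$.

The initial memory state is fixed and the pointer of the root is uniform. So the probability of a hit is at most $b_0$. At the leaf,
\[
H_p=\Pi_t\big(\{\x:\ip{\x}{v}>\theta\|P_V\x\|\}\big).
\]
By (F1), each $\x$ belongs to this set for at most a fraction $e^{-k\theta^2/2}$ of the unit vectors $v\in V$. Hence $b_p\le e^{-k\theta^2/2}$. It remains to show that $b_{j-1}\le\Gamma b_j$.

Let $V$ be the subspace of $\nu_{j-1}$, and let $W_1=J_1V$ and $W_2=J_2V$ be those of its children. If $\nu_j$ is the first child, no iteration is executed before its subtree starts. By (B1), $\bar H_{j-1}=\E_\phi\bar H_j(\mathcal E_j,W_1)$, and so $b_{j-1}\le b_j$.

Suppose now that $\nu_j$ is the second child. Let $\mathcal D_z$ be the channel applied to the memory by the iterations in the subtree of the first child, when that child has pointer $z$. Here we average over the fresh randomness in that subtree. Apart from $z$, this channel depends only on $\mathcal E_j$ and $W_1$. For unit vectors $u\in W_1$ and $w\in W_2$ with independent blurs $\tilde u$ and $\tilde w$, put
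\[
h(u,w)=\E\;\mathcal D_{\tilde u}^\dagger\big(H_j(\mathcal E_j,W_2,\tilde w)\big).
\]
This function is determined by $(\mathcal E_j,W_1,W_2)$. It is positive semidefinite, and by (B2) it is a polynomial of degree at most $q$ in $w$. The adjoint of a channel is positive and unital, so (B1) gives
\begin{equation}\label{eq:hnorm}
\E_w\,h(u,w)\preceq\|\bar H_j(\mathcal E_j,W_2)\|\,I .
\end{equation}

The two subtrees are independent once their subspaces, their pointers and $\mathcal E_j$ are given. Hence $H_{j-1}=\E_\phi\,h(J_1v,J_2v)$. Let $R=J_2J_1^{-1}$, an isometry from $W_1$ onto $W_2$. If $v$ is uniform in $V$, then $u=J_1v$ is uniform in $W_1$, and $J_2v=Ru$. Thus $\bar H_{j-1}=\E_\phi\E_u\,h(u,Ru)$, and by convexity of the norm
\begin{equation}\label{eq:step}
b_{j-1}\le\E\,\big\|\E_u\,h(u,Ru)\big\| .
\end{equation}

The law of $(\mathcal E_j,W_1,W_2,R)$ is invariant under $O(d)$, and the subspaces in this tuple are mutually orthogonal. An orthogonal map that acts only on $W_2$ fixes all these subspaces and multiplies $R$ on the left. Therefore, given $(\mathcal E_j,W_1,W_2)$, the isometry $R$ is uniform. Identify $W_1$ and $W_2$ with $\R^k$. By \eqref{eq:hnorm} and Lemma~\ref{lem:one}, the conditional mean of the norm in \eqref{eq:step} is at most $\Gamma\|\bar H_j(\mathcal E_j,W_2)\|$. Taking expectations gives $b_{j-1}\le\Gamma b_j$.
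\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $T\ge2$, $L=\lceil\log_2T\rceil$ and $0<\eta<1$. Suppose that
\begin{equation}\label{eq:mem}
d\le M\le10^{-6}\,\frac{\eta^2d^2}{L^4\ln d}.
\end{equation}
There are a random unit vector $\x^*$ and random closed convex sets $C_1,\dots,C_T$ containing it, with a law depending only on $(d,T,\eta)$, for which the following holds. The functions $f_t=\epsilon\dist(\cdot,C_t)^2/r^2$ form an SLQC sequence, and every $M$-qubit optimizer run on them satisfies
\[
\dist(\x_t,C_t)>\frac{1-\eta}{\sqrt T}\qquad\text{for all }t\le T
\]
with probability at least $1-e^{-\eta d/(64L)}$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:mem} implies $d\ge10^6L^4/\eta^2$. It follows that $k\ge d/(4L)$, that $q\le d^2$, and that
\begin{equation}\label{eq:small}
2T4^{-k}\le1/2,\qquad 2T\le e^{\eta k/16}.
\end{equation}
Choose $\ell=\lceil\sqrt{M/\ln d}\,\rceil$. Then $\ell\le2\sqrt{M/\ln d}\le d/2$, so $\ell q+1\le d^3$ and
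\[
\ln\Gamma\le\frac M{2\ell}+6\ell\ln d\le13\sqrt{M\ln d}.
\]
By \eqref{eq:mem},
\[
L\ln\Gamma\le0.013\,\eta d/L\le\eta k/8 .
\]
Apply Lemma~\ref{lem:multi} with $\theta^2=\eta/2$. The probability of a hit in some iteration is at most $Te^{-\eta k/8}$.

Now condition the construction on the event that $\x^*\in C_t$ for all $t$. This is the law in the statement. By Lemma~\ref{lem:valid} and \eqref{eq:small}, the probability of a hit becomes at most
\[
2Te^{-\eta k/8}\le e^{-\eta k/16}\le e^{-\eta d/(64L)}.
\]
If iteration $t$ is not a hit, then with $a=\|P_{V_t}\x_t\|$,
\[
\Big\|P_{V_t}\x_t-\frac{v_t}{\sqrt T}\Big\|^2
\ge a^2-\frac{2\theta a}{\sqrt T}+\frac1T\ge\frac{1-\theta^2}T .
\]
By \eqref{eq:ft}, $\sqrt T\dist(\x_t,C_t)\ge\sqrt{1-\eta/2}-\eta/2>1-\eta$.
\end{proof}

An optimizer with fewer than $d$ qubits is also a $d$-qubit optimizer, so the left inequality in \eqref{eq:mem} excludes no algorithm.

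\section{Applications}\label{sec:app}

\subsection{Historical NGD}

\begin{corollary}\label{cor:ngd}
Suppose that $T=\lfloor(1-\eta)^2/r^2\rfloor\ge2$ and that \eqref{eq:mem} holds. There is a random convex SLQC sequence on which every $M$-qubit optimizer fails in all of the first $T$ iterations, with probability at least $1-e^{-\eta d/(64L)}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\dist(\x_t,C_t)>r$, that is, $f_t(\x_t)>\epsilon$.
\end{proof}

Fix $\delta\in(0,1)$, and let $d\to\infty$ and $r\to0$ with $\ln(1/r)\le d^{\delta/5}$. Then \eqref{eq:mem} eventually holds for $M=\lceil d^{2-\delta}\rceil$ and $\eta=d^{-\delta/20}$. Together with the bound for rounded NGD, this shows that the optimal worst-case number of iterations is
\[
(1+o(1))/r^2
\]
for every memory size from $O(d\log(d/r))$ bits up to $d^{2-\delta}$ qubits.

With $w$-bit numbers, NGD$m$ stores $O(mdw)$ bits. For any rule for the learning rates, it therefore cannot save a fixed fraction of the iterations unless
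\[
m=\Omega\Big(\frac{d}{w\log^4(1/r)\log d}\Big).
\]
The same applies to other methods that store $m$ vectors, such as momentum methods, ADAM and limited-memory quasi-Newton methods. This is a worst-case statement, and it does not conflict with the speedups observed in \cite{suzuki} on particular Hamiltonians.

The memory threshold is sharp up to logarithmic factors. For $r\le d^{-1/2}$, Vaidya's method needs $O(d\log(1/r))$ iterations and $O(d^2\log(1/r))$ bits \cite[Theorem 3.2 with $p=1$]{bzj}, and it uses only the validity of each cut \eqref{eq:cut}.

\subsection{The Feasibility Problem}

In the feasibility problem, an unknown convex set $Q\subset\mathbb B(0,1)$ contains a ball of radius $r$, and the algorithm must query a point of $Q$. For a query $\x\notin Q$, the oracle returns a vector $g$ with $\ip g{\y-\x}<0$ for all $\y\in Q$. As in \cite{blanchard}, the oracle may depend on the iteration.

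\begin{corollary}
Suppose that $0<r<1$, that $T=\lfloor(1-\eta)^2(1-r)^2/r^2\rfloor\ge2$, and that \eqref{eq:mem} holds. There is a random instance, independent of the algorithm, on which every algorithm with classical queries and $M$ qubits of memory needs more than $T$ queries, with probability at least $1-e^{-\eta d/(64L)}$.
\end{corollary}

\begin{proof}
Scale the instance of Theorem~\ref{thm:main} by $1-r$, obtaining $\x'$ and $C_t'$, and let $Q=\mathbb B(\x',r)$. In iteration $t$, if $\dist(\x,C_t')>r$, the oracle returns the gradient of this distance at $\x$. The answer is valid by convexity, since the distance is at most $r$ on $Q$. Otherwise the oracle reports success or returns $\x-\x'$, as appropriate.

Until the second case first occurs, every answer is computed from the query and $C_t'$, and no query lies in $Q$. Up to that time the run is that of an $M$-qubit optimizer. By Theorem~\ref{thm:main}, with the stated probability all distances exceed $(1-r)(1-\eta)/\sqrt T\ge r$, so the second case does not occur.
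\end{proof}

This replaces the exponents of \cite{blanchard} by the exact value $(1-o(1))/r^2$, for all $d^{1+\delta}$ with $\delta<1$ and for quantum as well as classical memory.

\subsection{A Fixed Objective}

For deterministic gradient methods, the changing objectives can be merged into one.

\begin{corollary}\label{cor:fixed}
Take the parameters of Corollary~\ref{cor:ngd}. Consider a deterministic optimizer with $M$ bits that receives only the gradient at $\x_t$ in iteration $t$, and whose first $T$ points are always distinct. There is a $C^\infty$ function $f$, which is $(\epsilon,\kappa,\x^*)$-SLQC everywhere with a minimizer $\x^*$ of norm one, on which all of the first $T$ iterations fail.
\end{corollary}

\begin{proof}
Fix a realization for which the conclusion of Theorem~\ref{thm:main} holds, and let $g_t=\nabla f_t(\x_t)$. The set
\[
\Omega=\{(\x,g):\ \ip g{\x-\x^*}>r\|g\|\}
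\]
is open, and its sections at fixed $\x$ are convex. Each of its pairs satisfies the gradient condition in the definition of SLQC. Since $\dist(\cdot,C_t)$ is convex, has gradient $\hat g_t$ at $\x_t$ and vanishes at $\x^*$,
\[
\ip{\hat g_t}{\x_t-\x^*}\ge\dist(\x_t,C_t)>r .
\]
So $(\x_t,g_t)\in\Omega$ and $\|\x_t-\x^*\|>r$. The function $F(\x)=\epsilon\|\x-\x^*\|^2/r^2$ has $(\x,\nabla F(\x))\in\Omega$ whenever $F(\x)>\epsilon$.

Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\sigma>0$, put $\chi(z)=\chi_0(\sigma\ln(\|z\|/\sigma))$ and $\chi(0)=1$. This function is smooth, equals $1$ near $0$, vanishes for $\|z\|\ge\sigma$, and satisfies $\|z\|\|\nabla\chi(z)\|=O(\sigma)$. Define
\[
f(\x)=F(\x)+\sum_{t\le T}\chi(\x-\x_t)\,\ip{g_t-\nabla F(\x_t)}{\x-\x_t}.
\]
For small $\sigma$ the balls $\mathbb B(\x_t,\sigma)$ are disjoint, $f>\epsilon$ on them, and $\nabla f(\x_t)=g_t$. On the $t$th ball, $\nabla f$ is within $O(\sigma)$ of the segment from $\nabla F(\x_t)$ to $g_t$. Paired with $\x_t$, this segment is a compact subset of $\Omega$. Hence $(\x,\nabla f(\x))\in\Omega$ on every ball once $\sigma$ is small enough. Outside the balls $f=F$. Thus $f$ is SLQC everywhere and is minimized at $\x^*$. The optimizer receives the same gradients on $f$ as on the sequence, so it visits the same points.
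\end{proof}

A finite-precision method such as NGD$m$ can be made to query distinct points by an arbitrarily small offset, for instance by writing $t$ in the digits below its working precision.

\section{Conclusion}\label{sec:con}

We have determined how much the past can accelerate NGD on SLQC objectives that may change between iterations. Below nearly quadratic memory, it gives no asymptotic gain in the worst case, not even a constant factor, and storing it in quantum states does not help. Slightly above quadratic memory, cutting-plane methods reduce the dependence on $1/r$ to a logarithm.

Two limitations remain. The hard objectives are abstract SLQC functions, and we have not realized them as energies of a particular circuit. Also, for one fixed objective our bound covers only deterministic gradient methods that do not repeat a query. A method that returns to old points can use a fixed objective as a record of its own history. Whether this allows a worst-case speedup with subquadratic memory is left open.

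\end{document}
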